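\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Alloc}{\mathrm{ALLOC}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}

\title{\LARGE \bf Enforcing a Distributionally Robust Constraint Exactly: An Approximation Dichotomy for Deterministic Strategies and Polytopic Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic, history-dependent control of a finite Markov decision process over a horizon $n$. A nonnegative nominal cost is minimized, and one worst-case expected penalty must respect a bound exactly against an attacker who picks each transition law from a rational polytope. The known dynamic program has a continuous state and optimizes over functions. We replace it with a finite one and prove a dichotomy. For every family of polytopes, with unattackable transitions also allowed, either our program is a fully polynomial-time approximation scheme with no constraint violation, or no polynomial-time algorithm estimates the optimal cost within a factor $2^{n^{1-\gamma}}$ for any $\gamma\in(0,1)$. The first case holds for interval sets, total variation balls, a fixed number of moment constraints, and Wasserstein balls on lines and trees. Unless $\mathrm{P}=\mathrm{NP}$, the second holds for a single alternative to the nominal model and for Wasserstein balls in the three-dimensional Manhattan metric.
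\end{abstract}

\section{Introduction}

A cyber-physical system usually follows its nominal model, but an attack can change its dynamics without warning. Constraints in expectation \cite{altman} do not protect against such a change. Minimax control \cite{iyengar} does, but it sacrifices performance when no attack occurs. Venkatesh, Dave, Faros, and Malikopoulos \cite{source} therefore minimize the nominal cost while bounding a worst-case expected penalty. Their main theorem is a dynamic programming (DP) decomposition in which a deterministic controller carries the remaining bound as part of its state. Related decompositions appear in \cite{chen,chow1}.

This decomposition characterizes the optimum but has no bound on its running time. The added state is continuous, and each update is a nonconvex minimization with one variable per successor state. Placing the bounds on a grid \cite{chow2} leaves exponentially many choices per update. Moreover, the optimal cost is discontinuous in the bound, so rounding the bound can lose either feasibility or near-optimality.

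The closest polynomial-time result is due to McMahan \cite{mcmahan1}. It gives a fully polynomial-time approximation scheme (FPTAS) with exact feasibility for constraints that can be accumulated one successor at a time in a single number. These include expectation and almost-sure constraints, which are the two extreme cases of \cite{source}. The uncertainty sets between the extremes are not treated there. Later schemes for other constraints permit a small violation \cite{mcmahan2,gan}. For robust constraints, Ganguly and Ghosh \cite{ganguly} permit a violation and compete only with strategies that meet the bound on every trajectory. Kitamura et al.\ \cite{kitamura} show that feasibility is NP-hard in a formulation with several robust constraints.

In this paper, we determine when the decomposition of \cite{source} can be made efficient while keeping deterministic strategies and exact feasibility. We assume one constraint, nonnegative costs, and rational polytopic uncertainty sets. Our contributions are (1) a finite DP which, for every family of sets, is an FPTAS as soon as any polynomial-time algorithm achieves the factor $2^{n^{1-\gamma}}$ (Theorem \ref{thm:main}); (2) a proof that it is an FPTAS for many standard sets, with no limit on the number of successors and no Slater condition (Theorem \ref{thm:easy}); and (3) two natural families for which such a factor is NP-hard, one of which shows that the exponent $1-\gamma$ cannot be raised to $1$ unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm:hard}). For divergence balls, which need not be polytopes, we obtain a scheme with an arbitrarily small violation (Corollary \ref{cor:div}).

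Several ingredients are borrowed. Rounding costs while minimizing penalties exactly comes from knapsack algorithms \cite{ibarra} and from \cite{mcmahan1}. Enumerating dual multipliers follows Bertsimas and Sim \cite{bertsimas}. One reduction adapts the classical argument for two-dimensional knapsack \cite{magazine}. Self-improvement of approximations is known for independent sets \cite{garey}. Our main new step is a repetition argument in which one global constraint forces a local constraint in every round, so that the controller cannot trade slack between rounds.

Section \ref{sec:model} states the problem, and Section \ref{sec:dp} develops the DP and the theorems. Section \ref{sec:example} works through an example, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Model}\label{sec:model}

The system has a finite state space $\mathcal X$, a finite action space $\mathcal U$, and a horizon $n\ge1$. Each pair $(x,u)$ has a \emph{transition model} $(Y,\bar p,\Pc)$. Here $Y\subseteq\mathcal X$ is the set of outcomes, $\Pc\subseteq\Delta(Y)$ is the compact set of distributions available to the attacker, and $\bar p\in\Pc$ is the nominal distribution. We add the subscript $x,u$ when needed. A model is \emph{secure} if $\Pc=\{\bar p\}$. For $\lambda:Y\to\mathbb R$, let
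\[
\sigma(\lambda)=\max_{p\in\Pc}\sum_{y\in Y}p(y)\lambda(y).
\]
The map $\sigma$ is monotone and positively homogeneous, and it commutes with adding a constant. It is unchanged when $\Pc$ is replaced by its convex hull.

A strategy selects actions deterministically from the history. Thus, a strategy $g$ from state $x$ at time $t$ consists of an action $u$ and a continuation $g^y$ for each $y\in Y_{x,u}$. Its cost-to-go and penalty-to-go are
\begin{align}
\J_t(g;x)&=c(x,u)+\sum_y\bar p_{x,u}(y)\J_{t+1}(g^y;y),\label{eq:J}\\
\Lp_t(g;x)&=d(x,u)+\sigma_{x,u}\big(y\mapsto\Lp_{t+1}(g^y;y)\big),\label{eq:L}
\end{align}
with terminal values $c_n(x)$ and $d_n(x)$. Define
\[
V_t(x,l)=\min\{\J_t(g;x):\Lp_t(g;x)\le l\}.
\]

\begin{problem}\label{prob}
Given $x_0$ and a bound $l_0$ that some strategy meets, find a strategy attaining $\J^*:=V_0(x_0,l_0)$.
\end{problem}

The decomposition in \cite[Theorem 1]{source} reads
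\begin{equation}\label{eq:old}
V_t(x,l)=\min_{u,\lambda}\Big\{c(x,u)+\sum_y\bar p_{x,u}(y)V_{t+1}(y,\lambda(y))\Big\},
\end{equation}
where each $\lambda(y)$ is a feasible bound at $y$ and $d(x,u)+\sigma_{x,u}(\lambda)\le l$. Our proofs do not rely on \eqref{eq:old}.

\begin{remark}
In \eqref{eq:L}, the attacker may react to the history. This is the constraint that \eqref{eq:old} enforces. It implies the constraint against attackers who react only to the time, state, and action.
\end{remark}

\begin{assumption}\label{as:data}
The costs $c,c_n$ are nonnegative rationals. The penalties $d,d_n$ and the bound $l_0$ are rationals of any sign. Numbers are written in binary and $n$ in unary.
\end{assumption}

\begin{assumption}\label{as:poly}
From the description of a model, one can compute in polynomial time the rational vector $\bar p$ and a rational system of linear inequalities whose solution set is bounded and projects onto $\Pc$.
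\end{assumption}

Assumption \ref{as:poly} covers polytopes given by vertices, inequalities, or transport plans. It implies that $\sigma$ can be evaluated exactly in polynomial time and that the vertices of $\Pc$ have polynomial bit length.

A \emph{family} $\F$ is any collection of such models, up to renaming the outcomes. An instance is \emph{over} $\F$ if each of its models belongs to $\F$ or is secure. An \emph{$\alpha$-approximation} returns a strategy $g$, executable in polynomial time, and a number $v$ such that
\[
\Lp_0(g;x_0)\le l_0,\qquad \J_0(g;x_0)\le v\le\alpha\J^*.
\]
An FPTAS is a $(1+\epsilon)$-approximation for each $\epsilon\in(0,1]$ that runs in time polynomial in the input length and $1/\epsilon$. We may take $1/\epsilon$ to be an integer.

\section{Dynamic Programming Decomposition}\label{sec:dp}

We first isolate a one-step problem. We then build the DP around it and show that it governs Problem \ref{prob}. Finally, we settle its complexity for specific families.

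\subsection{Allocating the bound among the successors}

\begin{definition}
An instance of $\Alloc(\F)$ consists of a model $(Y,\bar p,\Pc)\in\F$, an integer capacity $M\ge0$ written in unary, a rational $l$, and a nonempty finite list $A_y\subset\mathbb Z_{\ge0}\times\mathbb Q$ for each $y\in Y$. An \emph{option} in $A_y$ is a pair of a weight and a bound. Its weight must be zero if $\bar p(y)=0$. An \emph{allocation} picks an option $(w(y),\lambda(y))\in A_y$ for every $y$. The instance is \emph{positive} if some allocation satisfies
\[
\sum_y w(y)\le M\quad\text{and}\quad\sigma(\lambda)\le l.
\]
\end{definition}

We call an instance \emph{trivial} if picking the smallest bound in every list gives $\sigma(\lambda)>l$. Trivial instances are negative and are recognized in polynomial time.

Any objective that is a sum of one term per outcome can be minimized exactly, in polynomial time, over allocations of weight at most $M$. One processes the outcomes in order and stores the best partial sum for each partial weight $0,\dots,M$. We call this the \emph{knapsack recursion}.

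\begin{lemma}\label{lem:search}
(a) For each instance of $\Alloc(\F)$, one can compute in polynomial time a number $\theta\in(0,1]$ such that distinct numbers among $l$ and the values $\sigma(\lambda)$ of allocations differ by at least $\theta$.

(b) Suppose that $\Alloc(\F)$ is decidable in polynomial time. Then, for models that are secure or in $\F$, an allocation minimizing $\sigma(\lambda)$ among those of weight at most $M$ can be found in polynomial time, if one exists.
\end{lemma}

\begin{proof}
Each $\sigma(\lambda)$ is attained at a vertex of $\Pc$. Hence all the numbers in (a) have denominators at most $2^b$, where $b$ is a fixed polynomial in the input length. Take $\theta=2^{-2b}$.

For (b), secure models are handled by the knapsack recursion. Otherwise, bisection finds a threshold that is at least the minimum and exceeds it by less than $\theta$. Any allocation of weight at most $M$ that meets this threshold is optimal. To find one, shrink each list in turn to a single option that keeps the instance positive.
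\end{proof}

\subsection{Finite dynamic program for Problem \ref{prob}}

The state of our DP holds a cost allowance, which we round. Its value is a penalty, which we never round.

Let $D_0$ be a common denominator of the costs and nominal probabilities. By \eqref{eq:J}, every nonzero cost-to-go lies in $[\rho,H]$, where $\rho=D_0^{-(n+1)}$ and $H=(n+1)\max\{1,\max c,\max c_n\}$. Set
\[
\delta=\frac{\epsilon}{4n+2},\qquad M=\Big\lceil\frac{2(|\mathcal X|+1)}{\delta}\Big\rceil .
\]
Then $(1+\delta)^{2n+1}\le e^{\epsilon/2}\le1+\epsilon$. Let $\mathcal V$ consist of $0$ and the numbers $\rho(1+\delta)^i$, $i\ge0$, up to the first that is at least $2H$. For $v>0$, put $w_v(a)=\lceil Ma/v\rceil$. Put $w_0(0)=0$, and $w_0(a)=M+1$ for $a>0$.

For $v\in\mathcal V$, let $W_n(x,v)=d_n(x)$ if $c_n(x)\le v$, and $W_n(x,v)=\infty$ otherwise. For $t<n$, let
\begin{multline}\label{eq:dp}
W_t(x,v)=\min_{u,\nu}\Big\{d(x,u)\\+\sigma_{x,u}\big(y\mapsto W_{t+1}(y,\nu(y))\big)\Big\}.
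\end{multline}
The minimum is over $u\in\mathcal U$ and $\nu:Y_{x,u}\to\mathcal V$ such that all $W_{t+1}(y,\nu(y))$ are finite and
\begin{equation}\label{eq:cap}
w_v(c(x,u))+\sum_y w_v\big(\bar p_{x,u}(y)\nu(y)\big)\le M.
\end{equation}
An empty minimum is $\infty$. A finite entry defines a strategy: apply the minimizing $u$, observe $y$, and continue with the allowance $\nu(y)$.

\begin{lemma}\label{lem:dp}
Let $l$ be a feasible bound at $(t,x)$, and let $v$ be the least element of $\mathcal V$ with $W_t(x,v)\le l$. Then $v$ exists, and the strategy $g$ of this entry satisfies
\[
\Lp_t(g;x)\le l,\qquad \J_t(g;x)\le v\le(1+\epsilon)V_t(x,l).
\]
If $\Alloc(\F)$ is decidable in polynomial time, then for instances over $\F$ the table is computable in time polynomial in the input length and $1/\epsilon$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:cap} implies $c(x,u)+\sum_y\bar p_{x,u}(y)\nu(y)\le v$, also when $v=0$. By backward induction, the strategy of a finite entry has $\J_t\le v$ and $\Lp_t=W_t(x,v)$.

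Next, we claim that every strategy $g$ from $(t,x)$ admits $v\in\mathcal V$ with
\begin{equation}\label{eq:claim}
\begin{gathered}
v\le(1+\delta)^{2(n-t)+1}\J_t(g;x),\\ W_t(x,v)\le\Lp_t(g;x).
\end{gathered}
\end{equation}
For $t=n$, round $c_n(x)$ up to $\mathcal V$. For $t<n$, let $u$ be the first action of $g$, and let $\nu(y)$ be the allowance that the claim gives for $g^y$. Then
\[
c(x,u)+\sum_y\bar p_{x,u}(y)\nu(y)\le B,
\]
where $B=(1+\delta)^{2(n-t)-1}\J_t(g;x)$. If $B=0$, then \eqref{eq:cap} holds with $v=0$. Otherwise, $\rho\le(1+\delta)B\le2H$, so some $v\in\mathcal V$ lies in $[(1+\delta)B,(1+\delta)^2B]$. For this $v$, the left side of \eqref{eq:cap} is at most $M/(1+\delta)+|\mathcal X|+1\le M$. In both cases, monotonicity of $\sigma$ gives \eqref{eq:claim}. Applying the claim to a strategy attaining $V_t(x,l)$ proves the first assertion.

The set $\mathcal V$ has $O((n/\epsilon)\log(2H/\rho))$ elements, each of polynomial bit length. For fixed $u$, \eqref{eq:dp} is the minimization in Lemma \ref{lem:search}(b) with capacity $M-w_v(c(x,u))$. We skip $u$ if this is negative. Outcomes with zero nominal probability have zero weight, as required.

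It remains to bound the bit lengths of the entries. A finite entry at time $t$ equals $d(x,u)$ plus the inner product of a vertex of $\Pc_{x,u}$ with entries at time $t+1$. Multiply a common denominator for time $t+1$ by the denominators of the polynomially many penalties and vertices used at time $t$. This gives a common denominator for time $t$. Each time step thus adds polynomially many bits, and all finite entries are at most $n\max|d|+\max|d_n|$ in absolute value.
\end{proof}

\begin{remark}
One table approximates $V_t(x,l)$ for all $t$, $x$, and feasible $l$, including the points of discontinuity. The function $\lambda(y)=W_{t+1}(y,\nu(y))$ is admissible in \eqref{eq:old}, so the recursive feasibility of \cite{source} is retained.
\end{remark}

The next lemma goes in the opposite direction. It turns a difference of one unit of weight into an exponential difference in cost.

\begin{lemma}\label{lem:amp}
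Fix $\gamma\in(0,1)$ and a family $\F$ containing a model that is not secure. From a nontrivial instance of $\Alloc(\F)$, one can construct in polynomial time an instance of Problem \ref{prob} over $\F$, with some horizon $n$, and a rational $Z>0$ such that, for $\xi=\frac13 2^{-n^{1-\gamma}}$,
\begin{align*}
\J^*&\le\xi Z&&\text{in the positive case},\\
\J^*&\ge(1-\xi)Z&&\text{in the negative case}.
\end{align*}
Every trajectory has total cost $0$ or $1$. We can take $Z=1$ if $\bar p$ is uniform and $\F$ contains a nonsecure model whose nominal distribution is a point mass.
\end{lemma}

The construction repeats the allocation problem with geometrically growing penalties, which makes early savings worthless in later rounds. Between rounds, a chain of attackable transitions damps late savings, which makes them worthless in earlier rounds. Appendix A gives the proof.

\begin{theorem}\label{thm:main}
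Under Assumptions \ref{as:data} and \ref{as:poly}, the following are equivalent for every family $\F$.
\begin{enumerate}
\item[(i)] Problem \ref{prob} over $\F$ has an FPTAS.
\item[(ii)] For some $\gamma\in(0,1)$, a polynomial-time algorithm returns a number in $[\J^*,2^{n^{1-\gamma}}\J^*]$ for every instance over $\F$.
\item[(iii)] $\Alloc(\F)$ is decidable in polynomial time.
\end{enumerate}
When they hold, the DP \eqref{eq:dp} gives the FPTAS.
\end{theorem}

\begin{proof}
Lemma \ref{lem:dp} shows that (iii) implies (i). Taking $\epsilon=1$ shows that (i) implies (ii). Assume (ii). If all models in $\F$ are secure, the knapsack recursion gives (iii). Otherwise, reject trivial instances, and run the algorithm on the output of Lemma \ref{lem:amp}. It returns at most $Z/3$ in the positive case and at least $2Z/3$ in the negative case.
\end{proof}

\subsection{Tractable and intractable uncertainty sets}

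\begin{definition}
A set $\Pc\subseteq\Delta(Y)$ is \emph{$k$-coupled} if it is given as
\[
\Big\{p:\ p(y)=\sum_{i\in I_y}z_i,\ \ \underline z\le z\le\overline z,\ \ Gz\le r\Big\},
\]
where the data are rational, the sets $I_y$ partition the coordinates of $z$, and $G$ has at most $k$ rows.
\end{definition}

Interval sets are $2$-coupled, since two rows express $\sum_yp(y)=1$. They include singletons, full simplices, contamination sets $\{p\ge(1-r)\bar p\}$, and conditional value-at-risk sets $\{p\le\bar p/r\}$. Total variation and weighted $\ell_1$ balls are $3$-coupled: write $p(y)$ as $\bar p(y)$ plus an increase in $[0,1]$ and a decrease in $[-\bar p(y),0]$. Each moment inequality adds one row.

For a metric $D$ on $Y$, the \emph{Wasserstein ball} of radius $r$ contains the distributions on $Y$ obtainable from $\bar p$ at transport cost at most $r$. Moving unit mass from $y$ to $y'$ costs $D(y,y')$.

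\begin{theorem}\label{thm:easy}
Fix $k$. Under Assumptions \ref{as:data} and \ref{as:poly}, Problem \ref{prob} has an FPTAS if each uncertainty set is
\begin{enumerate}
\item[(a)] $k$-coupled, or
\item[(b)] a Wasserstein ball for the shortest-path metric of a given connected weighted graph on $Y$ of treewidth at most $k$, or
\item[(c)] any polytope with $|Y|\le k$.
\end{enumerate}
\end{theorem}

The following corollary replaces Assumption \ref{as:poly} by a condition on divergences and gives up exact feasibility. It covers Kullback--Leibler, $\chi^2$, and Hellinger balls when $\bar p$ is positive on $Y$.

\begin{corollary}\label{cor:div}
Let Assumption \ref{as:data} hold with nonnegative penalties. Let each uncertainty set have the form $\{p\in\Delta(Y):\sum_y\phi_y(p(y))\le r\}$, with rational $\bar p$ and rational $r>0$. Suppose that each $\phi_y:[0,1]\to[0,\infty)$ is continuous and convex, vanishes at $\bar p(y)$, and can be evaluated within $2^{-b}$ in time polynomial in $b$ and the lengths of the instance and the argument. Then a strategy with $\J_0\le(1+\epsilon)\J^*$ and $\Lp_0\le(1+\epsilon)l_0$ is computable in time polynomial in the input length and $1/\epsilon$.
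\end{corollary}

Both results are proved in Appendix B. The next theorem, proved in Appendix C, gives families on the other side of the dichotomy.

\begin{theorem}\label{thm:hard}
Fix rationals $\gamma,\eta\in(0,1)$. Let $\F$ consist of either
\begin{enumerate}
\item[(a)] the models with $\Pc=\operatorname{conv}\{\bar p,q\}$ and $\|q-\bar p\|_1\le\eta$, or
\item[(b)] the Wasserstein balls on finite subsets of $\mathbb Z^3$ with the Manhattan metric.
\end{enumerate}
For Problem \ref{prob} over $\F$, it is NP-hard to distinguish $\J^*\le2^{-n^{1-\gamma}}$ from $\J^*\ge1-2^{-n^{1-\gamma}}$, even if every trajectory has total cost $0$ or $1$. Family (a) nevertheless admits a polynomial-time $2^{\gamma n}$-approximation.
\end{theorem}

\begin{remark}
Unless $\mathrm{P}=\mathrm{NP}$, the factor in Theorem \ref{thm:main}(ii) therefore cannot be relaxed to $2^{\gamma n}$. Also, the difficulty does not grow with the strength of the attacker. One weak attack model is intractable, whereas the smallest interval sets containing it and the nominal model admit an FPTAS.
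\end{remark}

\section{Numerical Example}\label{sec:example}

A two-step example, small enough to check by hand, shows why we round costs and leave the bounds exact. We use the actuator model of \cite{source}. The first move has outcomes $1,2,3$ with $\bar p=(0.8,0.1,0.1)$. The convex hull of the attack distributions is the interval set given by $0.7\le p(1)\le0.8$, so
\[
\sigma(\lambda)=\max_{a\in\{0.7,0.8\}}\big\{a\lambda(1)+(1-a)\max\{\lambda(2),\lambda(3)\}\big\}.
\]
After outcome $1$, $2$, or $3$, the agent may brake at cost $5$, $1$, or $2$, respectively, with no penalty. Otherwise it proceeds at no cost, with penalty $1$, $4$, or $6$. Four of the eight strategies are undominated:
\[
\begin{array}{c|cccc}
\text{brake at}&\emptyset&\{3\}&\{2,3\}&\{1,2,3\}\\\hline
\J_0&0&0.2&0.3&4.3\\
\Lp_0&2.5&1.9&0.8&0
\end{array}
\]
For $l_0=0.8$, the optimal cost is $0.3$. Any tightening of the bound raises it to $4.3$ or makes the problem infeasible. By Lemma \ref{lem:dp}, our DP brakes at $\{2,3\}$ for every $\epsilon\le1$, since the only other feasible strategy costs $4.3$.

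The optimal bound function is $\lambda=(1,0,0)$, and $\lambda(1)>l_0$. For this reason, we do not cap later bounds at $l_0$, as is suggested in \cite[Section III-A]{source}.

\section{Conclusion}\label{sec:conclusion}

For deterministic strategies, nonnegative costs, and one polytopic robust constraint, a one-step allocation problem decides whether near-optimal control without violation is tractable. When it is, the finite DP \eqref{eq:dp} achieves it. Our lower bounds use exact feasibility and binary-encoded penalties of very different magnitudes. We leave open Wasserstein balls in the plane and the removal of the violation in Corollary \ref{cor:div}.

\section*{Appendix A - Proof of Lemma \ref{lem:amp}}

\emph{Parameters.} Replace each weight $w$ by $\min\{w,M+1\}$. Translate and scale the bounds so that $l=0$ and all bounds lie in $[-1,1]$. These changes preserve the answer. Take $\theta$ from Lemma \ref{lem:search}(a) for the resulting instance. Let $Y_+$ be the support of $\bar p$, let $s=|Y_+|$, and let $p_{\min}=\min_{y\in Y_+}\bar p(y)$. Put $q_y=p_{\min}/\bar p(y)$ on $Y_+$ and $q_y=0$ elsewhere.

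Fix a nonsecure model $(Y^0,\bar p^0,\Pc^0)\in\F$, independent of the input. Some distribution in $\Pc^0$ differs from $\bar p^0$, so there is an outcome $y^0$ with
\[
\underline\pi:=\min_{p\in\Pc^0}p(y^0)<\bar p^0(y^0)\le\overline\pi:=\max_{p\in\Pc^0}p(y^0).
\]
Let $T\ge1$ be the least integer with
\[
(\underline\pi/\overline\pi)^T\le\frac{p_{\min}\theta^2}{24(M+1)},
\quad\text{and set}\quad K=\frac{4(M+1)}{p_{\min}\,\theta\,\overline\pi^{\,T}}.
\]
Since $\underline\pi/\overline\pi<1$ is a constant, $T$ is polynomially bounded. Moreover,
\begin{equation}\label{eq:leak}
2K\underline\pi^{\,T}\le\theta/3.
\end{equation}
Finally, set
\begin{gather*}
\beta=\frac1{2s(M+1)},\qquad\tau=(2M+1)\beta,\\
R=\big((T+2)/\beta^2\big)^{\lceil1/\gamma\rceil},\qquad n=R(T+2).
\end{gather*}
Then $R\beta^2\ge n^{1-\gamma}\ge1$, and hence $e^{-2R\beta^2}\le\xi$.

\emph{Construction.} There are $R$ rounds, indexed by $j=0,\dots,R-1$. The state records $j$, the position within the round, and a counter that starts at zero. Round $j$ has three parts.
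\begin{enumerate}
\item An outcome $y$ is drawn using the model $(Y,\bar p,\Pc)$, and the next state records it.
\item The agent picks $(w,\lambda)\in A_y$ and incurs the penalty $K^j\lambda$. A secure transition then exits with probability $1-q_y$. Given no exit, it increments the counter with probability $w/(M+1)$.
\item The model $(Y^0,\bar p^0,\Pc^0)$ is used $T$ times in succession. Every outcome other than $y^0$ is an exit.
\end{enumerate}
Exits and the states after the last round are secure and absorbing. The terminal cost is $1$ if all rounds are completed and the counter exceeds $\tau R$. All other costs and penalties are zero, and $l_0=0$. Actions are duplicated as needed to obtain a common action set. This instance is over $\F$ and has polynomial size.

\emph{Penalties.} Fix a strategy and a history $h$ at the start of round $j$. Its choices in part 2 form an allocation $(w_h,\lambda_h)$. Let $E(h)$ be its penalty-to-go divided by $K^j$, with $E=0$ after the last round. Let $h^{y,1}$ and $h^{y,0}$ be the histories at the start of the next round, with and without an increment.

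Each draw in part 3 multiplies a positive continuation penalty by $\overline\pi$ and a negative one by $\underline\pi$. Define $f(a)=K\overline\pi^{\,T}a$ for $a\ge0$ and $f(a)=K\underline\pi^{\,T}a$ for $a<0$. With $\omega_y=w_h(y)/(M+1)$, equation \eqref{eq:L} gives
\begin{align}
E(h)&=\sigma(\lambda_h+e_h),\label{eq:E}\\
e_h(y)&=q_y\big[\omega_yf(E(h^{y,1}))+(1-\omega_y)f(E(h^{y,0}))\big].\nonumber
\end{align}

If the strategy always uses an allocation with $\sigma(\lambda)\le0$, backward induction gives $E\le0$, so the strategy is feasible. Such an allocation exists because the input is nontrivial.

For every strategy and history, we have
\begin{equation}\label{eq:floor}
E(h)\ge-2,\qquad f(E(h))\ge-\theta/3.
\end{equation}
Indeed, the first inequality implies the second by \eqref{eq:leak}. The second, applied to the next round, gives $e_h\ge-\theta/3$ and thus $E(h)\ge-1-\theta/3$. Backward induction proves both.

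Now let the strategy be feasible. We claim that $E(h)\le\theta/2$ for every $h$ of positive nominal probability. Initially, $E\le0$. Suppose the claim holds at $h$, and let $h'$ be a successor of positive nominal probability with $E(h')>0$. Bound \eqref{eq:E} from below using $\bar p\in\Pc$. In $\sum_y\bar p(y)e_h(y)$, the coefficients of the terms $f(E(\cdot))$ sum to at most $1$. The coefficient of $f(E(h'))$ is a positive integer multiple of $p_{\min}/(M+1)$. By \eqref{eq:floor},
\[
\frac\theta2\ge-1-\frac\theta3+\frac{p_{\min}K\overline\pi^{\,T}}{M+1}E(h')
=-1-\frac\theta3+\frac4\theta E(h').
\]
Since $\theta\le1$, this gives $E(h')\le\theta/2$ and proves the claim.

At each such history, \eqref{eq:E} and \eqref{eq:floor} give $\sigma(\lambda_h)\le E(h)+\theta/3<\theta$. By the choice of $\theta$,
\begin{equation}\label{eq:local}
\sigma(\lambda_h)\le0.
\end{equation}

\emph{Costs.} Under the nominal dynamics, each round is completed with probability $\kappa=s\,p_{\min}\,\bar p^0(y^0)^T>0$, whatever the history and allocation. Set $Z=\kappa^R$. Then $\J_0/Z$ is the probability that the counter exceeds $\tau R$ in the process where each round is conditioned on completion. In that process, $y$ is uniform on $Y_+$. Since weights vanish outside $Y_+$, the increment probability at $h$ is $2\beta\sum_yw_h(y)$.

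In the positive case, repeat a solution of the allocation problem in every round. This strategy is feasible, and each increment probability is at most $\tau-\beta$. In the negative case, \eqref{eq:local} forces $\sum_yw_h(y)\ge M+1$ for every feasible strategy. Each conditional increment probability is then at least $\tau+\beta$.

The counter is therefore stochastically at most $\mathrm{Bin}(R,\tau-\beta)$ in the first case and at least $\mathrm{Bin}(R,\tau+\beta)$ in the second. A binomial variable with $R$ trials deviates from its mean by $R\beta$ or more in a given direction with probability at most $e^{-2R\beta^2}\le\xi$ \cite{hoeffding}. This proves both bounds. If $\bar p$ is uniform and $\bar p^0$ is a point mass, then $\kappa=1$. \hfill$\square$

\begin{remark}
Omitting the numerical estimate does not avoid the difficulty. Suppose a polynomial-time algorithm returns only a feasible, efficiently executable strategy of cost at most $2^{n^{1-\gamma}}\J^*$. Simulate the conditioned process and test the allocation used in each round. In the positive case, the counter exceeds $\tau R$ with probability at most $1/3$. The probability that it does not, and that no tested allocation is a solution, is at most $\xi\le1/6$. To see this, replace all increment probabilities by $\tau+\beta$ from the first solution onward. Thus a solution is found with probability at least $1/2$, which gives a randomized polynomial-time algorithm for $\Alloc(\F)$ with one-sided error.
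\end{remark}

\section*{Appendix B - Proofs of Theorem \ref{thm:easy} and Corollary \ref{cor:div}}

By Theorem \ref{thm:main}, it suffices to minimize $\sigma(\lambda)$ over allocations of weight at most $M$. In case (c), we enumerate them.

\emph{Case (a).} We may assume that $G$ has exactly $k$ rows. Write $G_i$ for its $i$th column. Linear programming duality gives $\sigma(\lambda)=\min_{\mu\in\mathbb R^k_{\ge0}}\Phi(\mu,\lambda)$, where
\[
\Phi(\mu,\lambda)=\mu^\top r+\sum_y\sum_{i\in I_y}\max_{z\in\{\underline z_i,\overline z_i\}}z\big(\lambda(y)-\mu^\top G_i\big).
\]
For fixed $\lambda$, the hyperplanes $\mu^\top G_i=\lambda(y)$, $i\in I_y$, cut the orthant into pointed polyhedra on which $\Phi$ is affine. The minimum is attained, so it is attained at a vertex of one of them.

Consider the equations $\mu_j=0$, together with the equations $\mu^\top G_i=a$ for all $y$, all $i\in I_y$, and all bounds $a$ occurring in $A_y$. Let $\Gamma$ contain each nonnegative point determined by $k$ linearly independent equations of this list. For fixed $k$, the set $\Gamma$ is computable in polynomial time, and it contains a minimizer for every allocation. Exchanging minima, the desired value is
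\[
\min_{\mu\in\Gamma}\ \min_{(w,\lambda):\,\sum_yw(y)\le M}\Phi(\mu,\lambda).
\]
The knapsack recursion computes the inner minimum.

\emph{Case (b).} Dualizing the transport budget gives the standard formula (cf.\ \cite{esfahani})
\begin{equation}\label{eq:wass}
\begin{gathered}
\sigma(\lambda)=\min_{\mu\ge0}\Big\{\mu r+\sum_y\bar p(y)\psi_\mu(y)\Big\},\\
\psi_\mu(y)=\max_{z\in Y}\{\lambda(z)-\mu D(y,z)\}.
\end{gathered}
\end{equation}
The minimum is attained at $\mu=0$ or at a breakpoint of the form $(a-a')/(D(y,z)-D(y,z'))$, where $a$ and $a'$ are bounds in $A_z$ and $A_{z'}$. We enumerate these polynomially many candidates.

Fix a candidate $\mu\ge0$. The function $\psi_\mu$ is the least $\psi\ge\lambda$ satisfying $|\psi(y)-\psi(z)|\le\mu D(y,z)$ on every edge. It satisfies these conditions by the triangle inequality, and minimality follows by summing along shortest paths. Also, $\psi_\mu(y)$ belongs to the polynomial-size set
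\[
\Psi_y=\{a-\mu D(y,z):z\in Y,\ a\text{ a bound in }A_z\}.
\]
Label each vertex $y$ with an option and a value $\psi(y)\in\Psi_y$ that is at least the bound of that option. It suffices to minimize $\sum_y\bar p(y)\psi(y)$ over labelings that satisfy the edge conditions and have weight at most $M$.

Compute a rooted tree decomposition of width at most $k$ \cite{bodlaender}. Charge the weight and objective term of each vertex to the highest bag containing it. For each bag, each labeling of it satisfying its edge conditions, and each total weight $0,\dots,M$, store the least objective charged in its subtree. Merge the children one at a time, requiring agreement on shared vertices and adding weights. Bags have at most $k+1$ vertices, so this takes polynomial time. \hfill$\square$

\emph{Proof of Corollary \ref{cor:div}.} Put $\delta=\epsilon/(4n)$. For each model, put $\zeta=\delta r/(2|Y|)$, and compute an upper bound $C\ge1$ on all $\phi_y(0)$ and $\phi_y(1)$. Let $I\ge0$ be least with $(1-\delta)^IC\le\zeta$. For each $y$, take as knots $\bar p(y)$ and the points
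\[
\bar p(y)+(1-\delta)^i(e-\bar p(y)),\qquad e\in\{0,1\},\ 0\le i\le I.
\]
At each knot, compute a rational upper estimate of $\phi_y$ with error at most $\zeta$, using $0$ at $\bar p(y)$. Let $\hat\phi_y$ be the lower convex envelope of these values. Convexity gives $\hat\phi_y\ge\phi_y$. Hence the set $\hat\Pc$ defined by the functions $\hat\phi_y$ satisfies $\bar p\in\hat\Pc\subseteq\Pc$.

The set $\hat\Pc$ is $3$-coupled. Use one variable per linear piece, ranging from zero to the length of that piece, and put the slopes in one row of $G$. By convexity, the cheapest representation of $p(y)$ fills the pieces from left to right.

For $p\in\Pc$, let $p'=\bar p+(1-\delta)^2(p-\bar p)$. Moving away from $\bar p(y)$, consider the first knot at or beyond $p'(y)$. Either it has index $I$, or its distance from $\bar p(y)$ is at most $(1-\delta)|p(y)-\bar p(y)|$. By convexity, $\phi_y$ at this knot is at most $\zeta$ or at most $(1-\delta)\phi_y(p(y))$, respectively. Therefore,
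\[
\hat\phi_y(p'(y))\le(1-\delta)\phi_y(p(y))+2\zeta,
\]
and summing gives $p'\in\hat\Pc$.

Since $p'\ge(1-\delta)^2p$, we have $\hat\sigma\le\sigma\le(1-\delta)^{-2}\hat\sigma$ on nonnegative functions. By \eqref{eq:L}, every strategy satisfies
\[
\hat\Lp_0\le\Lp_0\le(1-\delta)^{-2n}\hat\Lp_0\le(1+\epsilon)\hat\Lp_0.
\]
Apply Theorem \ref{thm:easy}(a) to the sets $\hat\Pc$ with the bound $l_0$. An optimal strategy of the original problem remains feasible, so both guarantees follow. \hfill$\square$

\section*{Appendix C - Proof of Theorem \ref{thm:hard}}

Both families contain a nonsecure two-outcome model whose nominal distribution is a point mass. By Lemma \ref{lem:amp}, the hardness claim follows once $\Alloc(\F)$ is NP-hard with uniform $\bar p$.

\emph{Family (a).} Given positive integers $a_1,\dots,a_{2m}$, it is NP-complete to decide whether $m$ of them sum to half the total \cite[SP12]{garey}. Let $\bar a$ be their mean and $N=2m+1$. Put $b_y=(a_y-\bar a)/C$, with $C$ large enough that all $|b_y|\le\eta/(4N)$. Let $\bar p$ be uniform on $Y=\{0,\dots,2m\}$, and set
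\[
q(y)=\frac{1-b_y}{N(1+b_y)}\quad(y\ge1),\qquad q(0)=1-\sum_{y\ge1}q(y).
\]
We have $|q(y)-1/N|\le\eta/N^2$ for $y\ge1$. Hence $q$ is a distribution and $\|q-\bar p\|_1\le\eta$.

Take $A_0=\{(0,0)\}$ and $A_y=\{(1,0),(0,1+b_y)\}$ for $y\ge1$. Set $M=m$ and $l=m/N$. If $S$ is the set of outcomes taking the second option, the weight is $2m-|S|$ and
\[
N\sigma(\lambda)=|S|+\Big|\sum_{y\in S}b_y\Big|.
\]
Both requirements hold exactly when $|S|=m$ and $\sum_{y\in S}b_y=0$.

\emph{Family (b).} Given a bipartite graph with $m$ vertices on each side and an integer $k$, it is NP-complete to decide whether it contains $K_{k,k}$ \cite[GT24]{garey}. Represent its vertices and its edges $ij$ by the points
\[
a_i=(2i,0,m),\quad b_j=(0,2j,-m),\quad e_{ij}=(2i,2j,j-i).
\]
Let $Y$ be the set of these $N$ points, with $\bar p$ uniform. For $D_{ij}=m+i+j\le3m$, the Manhattan distances are
\begin{align*}
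D(e_{ij},a_{i'})&=D_{ij}+2|i-i'|,\\
D(e_{ij},b_{j'})&=D_{ij}+2|j-j'|.
\end{align*}
Take the radius $r=\frac1N\sum_{ij}D_{ij}$, with the sum over edges. Edge points have the single option $(0,0)$. Vertex points have the options $(1,3m)$ and $(0,3m+1)$.

Let $S$ be the set of vertices taking the first option, and let $e(S)$ count the edges inside $S$. Moving the mass of each edge point to an endpoint with the larger bound costs exactly $r$. It gives the expectation
\begin{equation}\label{eq:biclique}
3m+1-\frac{|S|+e(S)}{N}.
\end{equation}
For $\mu=1$ in \eqref{eq:wass}, we have $\psi_1=\lambda$ at vertex points and
\[
\psi_1(e_{ij})=\max\{\lambda(a_i),\lambda(b_j)\}-D_{ij}.
\]
The resulting upper bound also equals \eqref{eq:biclique}, so \eqref{eq:biclique} is $\sigma(\lambda)$.

Set $M=2k$ and $l=3m+1-(2k+k^2)/N$. The instance is positive exactly when some $S$ with $|S|\le2k$ has $|S|+e(S)\ge2k+k^2$. In a bipartite graph, this means that $S$ induces $K_{k,k}$.

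\emph{Approximation for family (a).} Fix an integer $m\ge1$. Consider an allocation step of \eqref{eq:dp}, with capacity $M'\le M$. An optimal allocation has at most $m$ options heavier than $M/m$. Enumerate all ways to fix the options of at most $m$ outcomes, and delete the options heavier than $M/m$ from the other lists.

For each choice, allow convex combinations within each list. Solve the linear program that minimizes the larger of the two expectations, under $\bar p$ and $q$, subject to weight at most $M'$. Apart from sign conditions it has $|Y|+3$ constraints, so a vertex solution is fractional in at most three lists. In each of them, take the option with the smallest bound among those used. Neither expectation increases, and the weight grows by at most $3M/m$. The best result over all choices thus has $\sigma(\lambda)$ at most the true minimum and weight at most $M'+3M/m$.

Use this routine in \eqref{eq:dp}. The proofs of \eqref{eq:claim}, of the identity $\Lp_t=W_t(x,v)$, and of the bit-length bound are unchanged. The chosen allowances now satisfy
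\[
c(x,u)+\sum_y\bar p_{x,u}(y)\nu(y)\le(1+3/m)v.
\]
This also holds for $v=0$, because no option of weight $M+1$ is ever selected. Induction gives $\J_t\le(1+3/m)^{n-t}v$. We obtain a $(1+\epsilon)(1+3/m)^n$-approximation. For suitable constants $\epsilon$ and $m$, this factor is at most $2^{\gamma n}$. \hfill$\square$

\end{document}
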